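\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{coro}[definition]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{Insider games with compact control sets: approximate Nash equilibria and approximate solvability of the maximum principle}
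\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$-player games of jump diffusions in which every player sees the driving noise and a private inside signal, and in which drift, volatility and jumps are all controlled. We assume Lipschitz dynamics, compact control sets, continuous and uniformly integrable rewards, and a joint conditional density for the signals, such as the one given by a Donsker delta functional. If each player has either an atomless signal or a payoff that is concave in her own control, then pure $\eps$-Nash equilibria exist for every $\eps>0$, and two-player zero-sum games have a value. No Isaacs, monotonicity or nondegeneracy condition is needed. For smooth data, convex control sets and a square integrable density, the first order Hamiltonian conditions of the insider maximum principle can always be met to any accuracy. Exact solutions may fail to exist, even for concave Hamiltonians.
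\end{abstract}

\section{Introduction}

This paper is about the existence of equilibria in \emph{insider games}, where each player knows something about the future of the system. Draouil and \O ksendal \cite{DrO2} gave a sufficient and a necessary maximum principle for such games. Their main result, Theorem 4.2, yields a Nash equilibrium under two hypotheses: the data are concave, and controls maximizing certain averaged Hamiltonians have already been found. We show that for Lipschitz systems with compact control sets both hypotheses can be removed, at the price of an arbitrarily small error. We also show that this price cannot be avoided.

The model is as follows. Let $B$ be a $d$-dimensional Brownian motion, $d\ge1$, and let $N$ be an independent Poisson random measure with L\'evy measure $\nu$ and compensated version $\tilde N$. Their augmented filtration on $(\Omega,\mathbf P)$ is $\mathbb F=\{\cF_t\}$. There are $n\geq2$ players. Player $i$ knows a signal $Y_i$ from the start and uses a control $u_i(t,Y_i)$ with values in $\bA_i$, where $u_i(\cdot,y_i)$ is $\mathbb F$-predictable. With $Y=(Y_1,\dots,Y_n)$ and $u(t)=(u_i(t,y_i))_{i\le n}$, the state is $X(t)=x(t,Y)$, where
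\begin{equation}\label{sde}
\begin{aligned}
dx(t,y)={}&b(t,x(t,y),u(t),y)\,dt+\sigma(t,x(t,y),u(t),y)\,dB(t)\\
&+\int_\R\gamma(t,x(t-,y),u(t),y,\zeta)\,\tilde N(dt,d\zeta),\qquad x(0,y)=x_0(y)\in\R^\ell .
\end{aligned}
\end{equation}
This is the solution of the forward integral equation that is used in \cite[Section 3]{DrO2}, and we take it as the definition of the state. Player $i$ maximizes
\begin{equation}\label{J}
J_i(u)=\E\Big[\int_0^Tf_i(t,X(t),u(t,Y),Y)\,dt+g_i(X(T),Y)\Big].
\end{equation}
Write $\cA_i$ for her set of controls and $u_{-i}$ for the controls of the others. The \emph{Nash gap} is
\begin{equation}\label{gap}
\cN(u)=\sum_{i=1}^n\cN_i(u),\qquad \cN_i(u)=\sup_{v\in\cA_i}J_i(v,u_{-i})-J_i(u).
\end{equation}
We call $u$ an \emph{$\eps$-Nash equilibrium} if $\cN(u)\le\eps$.

Our standing assumptions (H1)--(H3) are a joint conditional density for $Y$, compact control sets, Lipschitz dynamics, and continuous, uniformly integrable rewards. Under them we prove that $\eps$-Nash equilibria exist for all $\eps>0$, provided that each player has an atomless signal or a payoff concave in her own control (Theorem \ref{exist}). Signals with a joint Donsker delta functional are atomless, so in the two-insider setting of \cite{DrO2} no concavity is needed.

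For smooth data, convex control sets and a square integrable density we also measure the defect $\cD_i(u)$ in the first order Hamiltonian condition of player $i$. Theorem \ref{MP} states that
\[
\cD_i\le C\sqrt{\cN_i},\qquad \cN_i\le\cD_i\ \text{ under concavity},\qquad \inf_u\sum_i\cD_i(u)=0 .
\]
The two inequalities are the necessary and the sufficient maximum principle with error terms. They are of a standard type, see \cite{Z}. The new part is the last statement, which needs neither concavity nor atomless signals. We obtain no rate of approximation, and we do not treat unbounded control sets.

Maximum principles for a single insider are proved in \cite{DrO1} and, more recently, in \cite{YS}. Insider games are treated by Malliavin calculus in \cite{MPS}, and a global maximum principle for controlled jumps is given in \cite{MMT}. These results test a given candidate. The general existence results that we know concern other models. In \cite{CR} and \cite{L} the players react to each other's actions and Isaacs' condition is assumed. In \cite{BLQ} that condition is removed, for zero-sum games, by randomized actions which are revealed along a time grid. For deterministic zero-sum games, mixed open-loop controls are studied in \cite{W}, and \cite{CJQ} obtains a value in pure strategies from atomless private information.

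In our game the players see the noise but not each other's actions. Such open-loop games may have no value even under Isaacs' condition; see Buckdahn's example in \cite{PTZ}. Exact or approximate equilibria have been obtained from additional structure, such as monotonicity \cite{BH} or an approximate potential \cite{GLZ}. To our knowledge Theorem \ref{exist} is new even for concave games without inside information.

The main difficulty is that the players control the volatility of a noise which they all observe. An equilibrium of a discretized game may use nonlinear functions of the Brownian increments for coordination. A player who changes her action between grid points can correlate her stochastic integral with these functions, and this effect need not vanish with the mesh. We first reduce the discrete equilibrium to a number of pure strategies that is independent of the mesh (Lemma \ref{rad}). We then rebuild it in continuous time, together with a bound on all deviations (Proposition \ref{transfer}).

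Several tools are borrowed. The use of absolutely continuous information and of atomless signals in place of randomization goes back to \cite{MW} and \cite{AKRRW}. Sampling from an equilibrium is from \cite{LMM}, the random walk on a simplex from \cite{H}, and the smoothing of value functions from \cite{K}. Continuation values serve as controlled states in \cite{S} and \cite{FRZ}.

The paper is organized as follows:
\begin{itemize}
\item Section 2 states the assumption on the signals.
\item Section 3 formulates the problem and reduces the payoffs to finitely many stochastic integrals.
\item Section 4 constructs mixed approximate equilibria for the reduced games.
\item Sections 5 and 6 contain the existence theorem and the maximum principle.
\item Section 7 treats zero-sum games and the role of the assumptions on the signals.
\item Section 8 applies the results to insider portfolios under model uncertainty.
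\end{itemize}

\section{The Donsker delta functional}

The Donsker delta functional enters the game of \cite{DrO2} only through $\E[\delta_Y(y)|\cF_t]$, $t\le T$, which is the conditional density of $Y$. We therefore assume the following.

\begin{itemize}
\item[(H1)] Each $Y_i$ takes values in a Polish space $E_i$. There are a product probability measure $\lambda=\lambda_1\otimes\dots\otimes\lambda_n$ on $E=\prod_iE_i$ and an $\cF_T\otimes\mathcal B(E)$-measurable $\Phi_T\ge0$ such that $\mathbf P(Y\in dy|\cF_T)=\Phi_T(y)\lambda(dy)$.
\end{itemize}

In the setting of \cite{DrO2} one takes $\lambda_i(dy_i)=\rho_i(y_i)dy_i$ with any positive densities $\rho_i$, and $\Phi_T(y)=\E[\delta_Y(y)|\cF_T]/\prod_i\rho_i(y_i)$. A player without inside information has a constant signal. If $Y_i$ has no atoms, we may remove the atoms of $\lambda_i$ and renormalize, so that $\lambda_i$ has none either.

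We work on $\Omega\times E$ with the measure $Q=\mathbf P\otimes\lambda$ and the filtration $\cF_t\otimes\mathcal B(E)$. There $B$ and $N$ keep their laws, and stochastic integrals can be computed separately for $\lambda$-almost every $y$. Let $\Phi_t$ be the $Q$-martingale with terminal value $\Phi_T$. For $\cF_T\otimes\mathcal B(E)$-measurable $F\ge0$ we have $\E[F(\omega,Y)]=\E_Q[\Phi_TF]$.

\section{The insider game problem and its reduction}

Put $\bA=\prod_i\bA_i$. The set $\cA_i$ consists of all predictable $\bA_i$-valued processes on $\Omega\times E$ that depend on $y$ only through $y_i$. The data may depend on $\omega$. We assume:

\begin{itemize}
\item[(H2)] The $\bA_i$ are compact metric spaces and $x_0$ is bounded and Borel. For fixed $(x,a)$ the functions $b,\sigma,\gamma,f_i$ are predictable on $\Omega\times E$, and $g_i$ is $\cF_T\otimes\mathcal B(E)$-measurable. All are continuous in $(x,a)$, where $\gamma$ is regarded as $L^2(\nu)$-valued. Uniformly in the other variables, $b,\sigma,\gamma$ are Lipschitz in $x$ and bounded at $x=0$, and $f_i,g_i$ are bounded on bounded sets of $x$.
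\item[(H3)] The random variables
\[
R_i^u=\Phi_T\Big(\int_0^Tf_i(t,x^u(t),u(t),y)\,dt+g_i(x^u(T),y)\Big),\qquad u\in\textstyle\prod_j\cA_j,
\]
are uniformly integrable under $Q$. Here $x^u$ solves \eqref{sde}.
\end{itemize}

Thus $J_i(u)=\E_QR_i^u$. By (H2), $\sup_t|x^u(t)|$ is bounded in $L^2(Q)$ uniformly in $u$. Hence (H3) holds if $f_i,g_i$ are bounded, or if they have linear growth and $\Phi_T\in L^2(Q)$.

\begin{problem}
Given $\eps>0$, find $u\in\prod_i\cA_i$ with $\cN(u)\le\eps$.
\end{problem}

Let $\mathcal U$ be the set of all predictable $\bA$-valued processes on $\Omega\times E$. We give it the distance $\|u-u'\|=(\sum_i\E_Q\int_0^T\mathrm{dist}(u_i(t),u_i'(t))^2dt)^{1/2}$.

\begin{definition}
A \emph{statistic} is a family $\int_0^T\chi(t,u(t))\,d\Lambda_t$, $u\in\mathcal U$. Here $\chi$ is continuous on $[0,T]\times\bA$ and uniformly Lipschitz in $t$, and $\Lambda_t$ is either $t$, a coordinate of $B(t)$, or $N((0,t]\times\Gamma)$ with $0<\nu(\Gamma)<\infty$. A \emph{cell map} is a map $c(y)=(c_j(y_j))_j$, where each $c_j$ is Borel and has finitely many values.

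A family of random variables $(F^u)_{u\in\mathcal U}$ is \emph{approximable} if for each $\eps>0$ there are a cell map $c$, a finite vector $S^u$ of statistics and a function $G(c,s)$, continuous in $s$, with
\[
\sup_{u\in\mathcal U}Q\big(|F^u-G(c(y),S^u)|>\eps\big)<\eps .
\]
\end{definition}

\begin{lemma}\label{approx}
Under (H1) and (H2) the families $R_i^u$, $u\in\mathcal U$, are approximable.
\end{lemma}

\dproof Statistics are bounded in $L^2(Q)$ uniformly in $u$. So approximable families are bounded in probability, and continuous functions of finitely many of them are approximable. Limits in probability which are uniform in $u$ also preserve approximability. This gives two kinds of examples.
\begin{itemize}
\item[(i)] The integrals $\int_s^{s'}\chi(u(t))d\Lambda_t$ with $\chi\in C(\bA)$. Indeed, $1_{(s,s']}$ is an $L^2(dt)$ limit of Lipschitz functions.
\item[(ii)] Every $\cF_T\otimes\mathcal B(E)$-measurable random variable that does not depend on $u$. It is a limit in probability of continuous functions of finitely many of the generators $B^j(t)$, $N((0,t]\times\Gamma)$, $1_O(y_j)$ with $O$ Borel.
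\end{itemize}

Let $h=T/K$ and $t_k=kh$. Put $\bar x_0^u=x_0$. Let $\bar x^u_{k+1}-\bar x_k^u$ be the integral over $(t_k,t_{k+1}]$ of the right hand side of \eqref{sde}, with the state frozen at $\bar x_k^u$. Time and control are not frozen. Put $\bar x^u(t)=\bar x_k^u$ on $[t_k,t_{k+1})$. The It\^o isometry and Gronwall's lemma give, uniformly in $u$,
\begin{equation}\label{euler}
\sup_{t\le T}\E_Q|x^u(t)-\bar x^u(t)|^2\le Ch,\qquad \E_Q\max_k|\bar x^u_k|^2\le C .
\end{equation}

Suppose that $\bar x_k^u$ is approximable, and fix $r$. On $\{|x|\le r\}\times\bA$ each coordinate of $b,\sigma,\gamma,f_i$ is a bounded predictable process with values in a separable Banach space of continuous functions. On $(t_k,t_{k+1}]$ it is therefore a limit, in $L^2(dt\otimes Q)$ with values in that space, of finite sums of terms
\[
\eta\,1_{(s,s']}(t)\,\phi(x)\,\chi(a)\qquad(\text{times }1_\Gamma(\zeta)\text{ in the case of }\gamma).
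\]
Here $t_k\le s<s'\le t_{k+1}$, the variable $\eta$ is bounded and $\cF_s\otimes\mathcal B(E)$-measurable, and $\phi,\chi$ are continuous. The integral of such a term along $(\bar x_k^u,u(t))$ is approximable by (i) and (ii). On $\{|\bar x_k^u|\le r\}$ the integral of the remainder is small in $L^2(Q)$, uniformly in $u$. The complementary event has probability at most $Cr^{-2}$. By induction, all $\bar x_k^u$ and $\int_0^Tf_i(t,\bar x^u(t),u(t),y)dt$ are approximable. So is $g_i(\bar x^u_K,y)$, by the same argument with terms $\eta\,\phi(x)$.

Finally, on the event that $x^u$ and $\bar x^u$ stay in the ball of radius $r$, their running rewards differ by at most
\[
\int_0^T\varpi_r(t,\delta)\,dt+C_r\,\mathrm{Leb}\{t:|x^u(t)-\bar x^u(t)|>\delta\},
\]
where $\varpi_r(t,\cdot)$ is the modulus of continuity of $f_i(t,\cdot,\cdot,y)$ on $\{|x|\le r\}\times\bA$. The first term does not depend on $u$ and tends to $0$ with $\delta$. The second has expectation at most $C_rh\delta^{-2}$ by \eqref{euler}. The terminal rewards are compared in the same way. Let $h\to0$, $\delta\to0$, $r\to\infty$, and multiply by $\Phi_T$ using (ii).
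\fproof

\begin{lemma}\label{trig}
Let $(R^u)$ be approximable, and uniformly integrable for $u$ in a set $\mathcal U_0\subset\mathcal U$. For each $\eps>0$ there are a cell map $c$, statistics $S^u$ and real trigonometric polynomials $G(c,\cdot)$, of period $2\pi$ in each variable, such that
\[
|\E_QR^u-\E_QG(c(y),S^u)|\le\eps\qquad\text{for all }u\in\mathcal U_0 .
\]
Moreover, $u\mapsto\E_QR^u$ is uniformly continuous on $\mathcal U_0$.
\end{lemma}

\dproof Truncation gives the estimate with a bounded continuous $G$. Since $S^u$ is bounded in $L^2(Q)$, we may multiply $G$ by a cutoff equal to $1$ on a large cube and extend it periodically from a larger cube. We approximate the result uniformly by trigonometric polynomials and rescale $S^u$. The last claim follows because each statistic is uniformly continuous from $\mathcal U$ to $L^2(Q)$.
\fproof

\section{Elementary games}

Fix disjoint sets $\Gamma_j$, $d<j\le D$, with $0<\nu_j:=\nu(\Gamma_j)<\infty$. Let $\Lambda=(\Lambda^0,\dots,\Lambda^D)$ consist of $\Lambda^0_t=t$, the $d$ coordinates of $B$, and the processes $N((0,t]\times\Gamma_j)$. For $w\in\R^{1+D}$ define $\tilde w\in\R^D$ by $\tilde w^j=w^j$ for $1\le j\le d$ and $\tilde w^j=w^j-\nu_jw^0$ for $j>d$. Then $\tilde\Lambda$ is a martingale.

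\begin{definition}
In an \emph{elementary game} the sets $\bA_i$ are finite, the controls are $\mathbb F$-predictable, and the payoffs are
\[
I_i(u)=\E\,G_i(S^u_T),\qquad S_t^u=\int_0^t\varphi(s,u(s))\,d\Lambda_s .
\]
Here the $G_i$ are real trigonometric polynomials on some $\R^\ell$, and $\varphi(t,a)$ is a matrix with columns $\varphi^0,\dots,\varphi^D\in\R^\ell$ which is Lipschitz in $t$.
\end{definition}

\subsection{The game in discrete time}

Let $h=T/K$ be small and $t_k=kh$. Let $e_0,\dots,e_D$ be the standard basis of $\R^{1+D}$. Choose a regular simplex in the span of $e_1,\dots,e_d$ such that the uniform law on its $d+1$ vertices has mean zero and identity covariance. Let $\xi$ take the values
\[
\begin{array}{lll}
he_0+e_j&\text{with probability }\nu_jh,& d<j\le D,\\[2pt]
he_0+\sqrt h\,w&\text{with probability }(1-h\sum_j\nu_j)/(d+1),& w\text{ a vertex}.
\end{array}
\]
Then $\E\tilde\xi=0$ and $\mathrm{Cov}(\tilde\xi)=h\,\mathrm{diag}(1,\dots,1,\nu_{d+1},\dots,\nu_D)+O(h^2)$, which is invertible. As $\xi$ takes $D+1$ values, \emph{every function of $\xi$ is an affine function of $\tilde\xi$}.

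Let $\|\psi\|_3$ be the sum of the supremum norms of the derivatives of $\psi$ of orders $1,2,3$. Taylor's formula for $\xi$ and Dynkin's formula for $\Lambda$ show that $\E\psi(\xi)$ and $\E\psi(\Lambda_h)$ both equal
\[
\psi(0)+h\Big[\partial_0\psi(0)+\tfrac12\sum_{j=1}^d\partial_j^2\psi(0)+\sum_{j>d}\nu_j(\psi(e_j)-\psi(0))\Big]+O(h^{3/2}\|\psi\|_3).
\]
Hence
\begin{equation}\label{weak}
|\E\psi(\xi)-\E\psi(\Lambda_h)|\le Ch^{3/2}\|\psi\|_3 .
\end{equation}

Let $\xi_1,\dots,\xi_K$ be independent copies of $\xi$, and let $\E_k$ denote expectation given $\xi_1,\dots,\xi_k$. In the \emph{discrete game} a strategy of player $i$ is a sequence of $\bA_i$-valued functions $u_{i,k}$ of $\xi_1,\dots,\xi_k$, and
\[
S_0=0,\qquad S_{k+1}=S_k+\varphi(t_k,u_k)\xi_{k+1},\qquad I_i^h(u)=\E\,G_i(S_K).
\]
This is a finite game. We denote its Nash gap by $\cN^h$.

\subsection{Mixtures of few strategies}

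\begin{lemma}\label{rad}
Let $w^1,\dots,w^m$ be strategy profiles of the opponents of player $i$ in the discrete game, and let $\epsilon_1,\dots,\epsilon_m$ be independent symmetric signs. Then
\[
\E_\epsilon\max_v\Big|\frac1m\sum_{l=1}^m\epsilon_l\,I_i^h(v,w^l)\Big|\le Cm^{-1/4},
\]
where $C$ does not depend on $h$, $m$ or the $w^l$.
\end{lemma}

\dproof By linearity we may replace $G_i(s)$ by $e^{\mathrm i\theta\cdot s}$. For each sign vector $\epsilon$ let $v^\epsilon$ be a maximizer. Let $S^{\epsilon,l}$ be the state under $(v^\epsilon,w^l)$, and put
\[
\psi_k^\epsilon=m^{-1/2}\big(\epsilon_l\,e^{\mathrm i\theta\cdot S_k^{\epsilon,l}}\big)_{l\le m},\qquad
\Sigma_k^a=\E_\epsilon\big[1_{\{v_k^\epsilon=a\}}\psi_k^\epsilon(\psi_k^\epsilon)^*\big],\qquad
\Sigma_k=\sum_{a\in\bA_i}\Sigma_k^a .
\]
These $m\times m$ matrices are positive semidefinite functions of $\xi_1,\dots,\xi_k$. Their entries satisfy
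\[
\Sigma_{k+1}(l,l')=\Sigma_k(l,l')+\sum_a\Sigma_k^a(l,l')\big(e^{\mathrm i\beta^a_{ll'}\cdot\xi_{k+1}}-1\big),
\]
where $\beta^a_{ll'}=(\varphi(t_k,a,w^l_k)-\varphi(t_k,a,w_k^{l'}))^\top\theta$ is bounded and known at step $k$. For bounded $\beta$, both $|\E(e^{\mathrm i\beta\cdot\xi}-1)|$ and $\E|e^{\mathrm i\beta\cdot\xi}-1|^2$ are $O(h)$. Expanding the square and summing over the entries, we get for the Hilbert--Schmidt norm
\[
\E_k\|\Sigma_{k+1}\|^2\le\|\Sigma_k\|^2+Ch\sum_a\|\Sigma_k^a\|^2\le(1+Ch)\|\Sigma_k\|^2 .
\]
The last step uses $\mathrm{tr}(\Sigma_k^a\Sigma_k^{a'})\ge0$. Since $\Sigma_0$ is $1/m$ times the identity, $\E\|\Sigma_K\|^2\le C/m$. With the unit vector $\mathbf e=m^{-1/2}(1,\dots,1)^\top$, the quantity to be estimated is at most
\[
\E\,\E_\epsilon|\mathbf e^*\psi_K^\epsilon|\le(\E\,\mathbf e^*\Sigma_K\mathbf e)^{1/2}\le(\E\|\Sigma_K\|^2)^{1/4}\le Cm^{-1/4}.
\]
\fproof

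An \emph{$m$-mixture} is a profile in which each player draws uniformly, privately and independently from a list of $m$ strategies, with repetitions allowed. Its gap is defined by \eqref{gap} with expected payoffs.

\begin{lemma}\label{sparse}
For every $m$ the discrete game has an $m$-mixture with gap at most $Cm^{-1/4}$, where $C$ does not depend on $h$ or $m$.
\end{lemma}

\dproof By Nash's theorem \cite{N} the finite game has a mixed equilibrium $\mu=(\mu_i)_i$. Draw $u_i^l$ from $\mu_i$, independently for all $i$ and $l\in\mathbb Z_m$, and let $\hat\mu$ be the resulting $m$-mixture. The index set $\mathbb Z_m^{n-1}$ of the opponents of player $i$ is the disjoint union of the cosets of its diagonal. On each coset the $m$ profiles are independent with law $\mu_{-i}$. Apply on each coset the symmetrization inequality: the expected maximal deviation of empirical means from their expectations is at most twice the corresponding average with random signs. By Lemma \ref{rad},
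\[
\E\max_v|I_i^h(v,\hat\mu_{-i})-I_i^h(v,\mu_{-i})|\le Cm^{-1/4}.
\]
The same decomposition of $\mathbb Z_m^n$ gives $\E|I_i^h(\hat\mu)-I_i^h(\mu)|\le Cm^{-1/2}$. As $\mu$ has gap zero, the expected gap of $\hat\mu$ is at most $Cm^{-1/4}$.
\fproof

\subsection{The return to continuous time}

We first compare two controlled random walks in a Euclidean space. In problem $j\in\{1,2\}$, at step $k<K$ and state $z$, the controller picks $\kappa$ in a finite set $\mathcal K_k$ and pays $hc_k(z,\kappa)$. The state then moves by an independent copy of an integrable random vector $\Delta^j_{k,\kappa}$. At the end she pays $c_K(z)$. Let $U_k^j(z)$ be the minimal expected cost.

\begin{lemma}\label{compare}
Suppose that all $c_k$ are $L$-Lipschitz in $z$, and that $|\E\psi(\Delta^1_{k,\kappa})-\E\psi(\Delta^2_{k,\kappa})|\le\eta\|\psi\|_3$ for all $k,\kappa,\psi$. Then for $0<\rho\le1$,
\[
U_0^2\le U_0^1+CL(\rho+K\eta\rho^{-2}),
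\]
where $C$ depends only on $T$ and the dimension.
\end{lemma}

\dproof The functions $U_k^2$ are $(1+T)L$-Lipschitz and satisfy $U_k^2(z)\le hc_k(z,\kappa)+\E U^2_{k+1}(z+\Delta^2_{k,\kappa})$ for every $\kappa$. Let $\bar U_k$ be the convolution of $U_k^2$ with a smooth mollifier of radius $\rho$. Then $|\bar U_k-U_k^2|\le CL\rho$ and $\|\bar U_k\|_3\le CL\rho^{-2}$. Consequently
\[
\bar U_k(z)\le hc_k(z,\kappa)+\E\bar U_{k+1}(z+\Delta^1_{k,\kappa})+hL\rho+CL\eta\rho^{-2}
\]
for every $\kappa$. Backward induction completes the proof.
\fproof

\begin{prop}\label{transfer}
In every elementary game,
\[
\inf_u\cN(u)\le\liminf_{h\to0}\ \min_u\cN^h(u),
\]
where $u$ ranges over pure profiles on both sides.
\end{prop}

\dproof Subtracting constants, we assume $G_i\le0$. Fix $\eps>0$, a number $M\ge1$ and a pure profile $u$ of the discrete game. Constants $C$ may depend on the game and on $\eps$, and constants $C_M$ also on $M$. None depends on $h$ or $u$.

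\medskip\noindent\emph{Step 1: Smooth bounds for the best replies.} Define random periodic functions by
\[
W_{i,K}=G_i,\qquad W_{i,k}(s)=\max_{a\in\bA_i}\E_kW_{i,k+1}\big(s+\varphi(t_k,a,u_{-i,k})\xi_{k+1}\big).
\]
By dynamic programming, $W_{i,0}(0)=\max_vI_i^h(v,u_{-i})$. Each $W_{i,k}$ has values in $[\min G_i,0]$, and its Lipschitz constant is at most that of $G_i$. Let $V_{i,k}$ be its convolution with a product Fej\'er kernel. We choose the degree, independently of $h$, so that $\|V_{i,k}-W_{i,k}\|_\infty\le\eps$. The kernel is nonnegative, so $\min G_i\le V_{i,k}\le0$ and
\begin{equation}\label{super}
V_{i,k}(s)\ge\E_kV_{i,k+1}\big(s+\varphi(t_k,a,u_{-i,k})\xi_{k+1}\big)\qquad\text{for all }s\text{ and }a\in\bA_i .
\end{equation}
All $V_{i,k}$ lie in the finite dimensional space $\cT$ of real trigonometric polynomials of at most that degree. We give $\cT$ the $L^2$ norm $|\cdot|$ of the torus. On $\cT$ it is equivalent to the $L^1$ norm and to every $C^r$ norm.

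Since functions of $\xi_{k+1}$ are affine in $\tilde\xi_{k+1}$, the vector $V_k=(V_{i,k})_i$ satisfies
\[
V_{k+1}=V_k+h\alpha_k+Z_k\tilde\xi_{k+1},
\]
with $\alpha_k\in\cT^n$ and $Z_k\in(\cT^n)^D$ known at step $k$. Put $\bar V_k=V_k+h\alpha_k=\E_kV_{k+1}$.

For $V\in\cT$, $Z\in\cT^D$ and a value $\varphi$ of the coefficient matrix, define
\begin{align*}
\cL_\varphi(V,Z)(s)={}&\nabla V(s)\cdot\varphi^0+\sum_{j=1}^d\Big(\tfrac12\varphi^j\cdot\nabla^2V(s)\varphi^j+\nabla Z^j(s)\cdot\varphi^j\Big)\\
&+\sum_{j>d}\nu_j\big[(V+Z^j)(s+\varphi^j)-(V+Z^j)(s)\big].
\end{align*}
This is linear in $(V,Z)$ and bounded by $C(|V|+|Z|)$. As $\E\tilde\xi=0$,
\[
\E(V+Z\tilde\xi)(s+\varphi\xi)=\E V(s+\varphi\xi)+\sum_j\E\big[\tilde\xi^j(Z^j(s+\varphi\xi)-Z^j(s))\big].
\]
By Taylor's formula at each value of $\xi$, this equals $V(s)+h\cL_\varphi(V,Z)(s)+O(h^{3/2}(|V|+|Z|))$. So \eqref{super} gives, pointwise and for every $a\in\bA_i$,
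\begin{equation}\label{hjb}
\alpha_{i,k}+\cL_{\varphi(t_k,a,u_{-i,k})}(\bar V_{i,k},Z_{i,k})\le C\sqrt h\,(1+|Z_k|).
\end{equation}
In particular,
\begin{equation}\label{alphaplus}
\|\alpha_{i,k}^+\|_\infty\le C(1+|Z_k|).
\end{equation}

\medskip\noindent\emph{Step 2: An energy estimate.} The functions $V_{i,k}$ and $\bar V_{i,k}$ are bounded and nonpositive. By \eqref{alphaplus}, with integrals over the torus,
\[
|V_k|^2-|\bar V_k|^2=h\sum_i\int\alpha_{i,k}(s)\,\big|V_{i,k}(s)+\bar V_{i,k}(s)\big|\,ds\le Ch(1+|Z_k|).
\]
The covariance of $\tilde\xi$ gives $\E_k|V_{k+1}|^2\ge|\bar V_k|^2+C^{-1}h|Z_k|^2$. Summing over $k$, we obtain $\E\sum_kh|Z_k|^2\le C+C\,\E\sum_kh|Z_k|$, so the left hand side is bounded. Moreover, $\E\sum_kh\int\alpha_{i,k}=\int(V_{i,K}-V_{i,0})$ is bounded, and $\int|\alpha_{i,k}(s)|ds=2\int\alpha_{i,k}^+-\int\alpha_{i,k}$. Using \eqref{alphaplus} again, we conclude that
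\begin{equation}\label{energy}
\E\sum_{k<K}h\big(|\alpha_k|+|Z_k|^2\big)\le C .
\end{equation}

\medskip\noindent\emph{Step 3: An auxiliary control problem.} We apply Lemma \ref{compare} to the state $z=(V,s)\in\cT^n\times\R^\ell$, started at $(V_0,0)$. Let $\mathcal K_k$ be the finite set of values of $(u_k,\alpha_k,Z_k)$. Call $\kappa=(a,\alpha,Z)$ \emph{small} if $|\alpha|+|Z|\le M$, and \emph{large} otherwise. For small $\kappa$ put
\begin{gather*}
\Delta^1_{k,\kappa}=\big(h\alpha+Z\tilde\xi,\ \varphi(t_k,a)\xi\big),\qquad
\Delta^2_{k,\kappa}=\big(h\alpha+Z\tilde\Lambda_h,\ \varphi(t_k,a)\Lambda_h\big),\\
c_{i,k}(V,\kappa)=\max_{a'\in\bA_i}\big\|\big(\alpha_i+\cL_{\varphi(t_k,a',a_{-i})}(V_i,Z_i)\big)^+\big\|_\infty .
\end{gather*}
For large $\kappa$ put $\Delta^1_{k,\kappa}=\Delta^2_{k,\kappa}=(h\alpha+Z\tilde\xi,\,0)$ and $c_{i,k}(V,\kappa)=\|\alpha_i^+\|_\infty$. The costs are
\[
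c_k=\sum_ic_{i,k}+\sqrt M\,1_{\{\kappa\text{ large}\}},\qquad
c_K(V,s)=\sum_i\big(\|V_i-G_i\|_\infty+V_{i,0}(0)-G_i(s)\big).
\]
They are $C$-Lipschitz in $(V,s)$. By \eqref{weak}, Lemma \ref{compare} applies with $\eta=C_Mh^{3/2}$.

In problem 1 use the control $(u_k,\alpha_k,Z_k)$. The first component of the state is then $V_k$. By \eqref{energy}, the expected total length $\tau_1$ of the large steps is at most $C/M$. The small steps cost at most $C_M\sqrt h$ in total, by \eqref{hjb} and $|\bar V_k-V_k|\le hM$. The large steps cost at most $\sqrt M\tau_1+C\sqrt{\tau_1}$, by \eqref{alphaplus}, \eqref{energy} and the Cauchy--Schwarz inequality. The final value of $s$ differs from $S_K$ by the increments of the large steps, whose sum has $L^1$ norm at most $C\sqrt{\tau_1}$. So the expected terminal cost is at most $\cN^h(u)+2n\eps+C\sqrt{\tau_1}$. Taking $\rho=h^{1/6}$, we get
\begin{equation}\label{U2}
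U_0^2(V_0,0)\le\cN^h(u)+2n\eps+CM^{-1/2}+C_Mh^{1/6}.
\end{equation}

\medskip\noindent\emph{Step 4: Verification.} Run problem 2 on $\Omega$ with an optimal Borel feedback, which exists because $\mathcal K_k$ is finite. On a small step use the noise $\Lambda_{t_{k+1}}-\Lambda_{t_k}$. On a large step use a function of $B^1(t_{k+1})-B^1(t_k)$ which has the law of $\xi$. This gives $\cF_{t_k}$-measurable states $(\hat V_k,\hat s_k)$ and controls $\hat\kappa_k=(\hat a_k,\hat\alpha_k,\hat Z_k)$. Define $\hat u(t)=\hat a_k$ on $(t_k,t_{k+1}]$. Let $\tau_2$ be the expected total length of the large steps.

Let $v$ be any predictable control of player $i$. Put $\check S_t=\int_0^t\check\varphi_r\,d\Lambda_r$, where
\[
\check\varphi_t=\varphi(t_k,v(t),\hat a_{-i,k})\,1_{\{\hat\kappa_k\text{ small}\}},\qquad t\in(t_k,t_{k+1}].
\]
By the It\^o isometry,
\begin{equation}\label{frozen}
\E|S_T^{(v,\hat u_{-i})}-\check S_T|\le C(\sqrt{\tau_2}+h).
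\end{equation}
If $v=\hat u_i$, then $\check S_T=\hat s_K$.

On a small step put $\hat V(t)=\hat V_k+(t-t_k)\hat\alpha_k+\hat Z_k(\tilde\Lambda_t-\tilde\Lambda_{t_k})$. Expand $\hat V_i(t)$ in a basis of $\cT$ and apply It\^o's formula. This gives
\begin{align*}
\E\big[\hat V_{i,k+1}(\check S_{t_{k+1}})-\hat V_{i,k}(\check S_{t_k})\,\big|\,\cF_{t_k}\big]
&=\E\Big[\int_{t_k}^{t_{k+1}}\big(\hat\alpha_{i,k}+\cL_{\check\varphi_t}(\hat V_i(t),\hat Z_{i,k})\big)(\check S_t)\,dt\,\Big|\,\cF_{t_k}\Big]\\
&\le h\,c_{i,k}(\hat V_k,\hat\kappa_k)+C_Mh^{3/2},
\end{align*}
because $\E[|\hat V(t)-\hat V_k|\,|\,\cF_{t_k}]\le C_M\sqrt h$. On a large step $\check S$ is constant, so the left hand side equals $h\hat\alpha_{i,k}(\check S_{t_k})$, and the same bound holds. Summing over $k$,
\[
\E G_i(\check S_T)\le V_{i,0}(0)+\E\|\hat V_{i,K}-G_i\|_\infty+\E\sum_{k<K}h\,c_{i,k}(\hat V_k,\hat\kappa_k)+C_M\sqrt h .
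\]
The right hand side does not depend on $v$. Subtract $\E G_i(\hat s_K)$, use \eqref{frozen} for $v$ and for $\hat u_i$, and sum over $i$. We obtain
\[
\cN(\hat u)\le U_0^2(V_0,0)-\sqrt M\tau_2+C\sqrt{\tau_2}+C_M\sqrt h .
\]
Since $C\sqrt{\tau_2}-\sqrt M\tau_2\le C^2M^{-1/2}$, the estimate \eqref{U2} yields
\[
\cN(\hat u)\le\cN^h(u)+2n\eps+CM^{-1/2}+C_Mh^{1/6}.
\]
Minimize over $u$, and let $h\to0$, $M\to\infty$, $\eps\to0$ in this order.
\fproof

\begin{theorem}[Mixed equilibria of elementary games]\label{mixed}
For every elementary game and every $\eps>0$ there are an integer $m$ and an $m$-mixture of predictable controls with gap at most $\eps$.
\end{theorem}

\dproof Fix $m$. Consider the game in which player $i$ chooses an action $(a_i^1,\dots,a_i^m)\in\bA_i^m$. Its state consists of one copy $S^{\mathbf l}$ of $S$ for each $\mathbf l\in\{1,\dots,m\}^n$, driven by the actions $(a_1^{l_1},\dots,a_n^{l_n})$. Its rewards are $m^{-n}\sum_{\mathbf l}G_i(S^{\mathbf l})$. This game is again elementary. Both in discrete and in continuous time, its pure profiles are the $m$-mixtures of the original game, with the same payoffs and the same gaps. By Lemma \ref{sparse} and Proposition \ref{transfer}, the infimum of its gap in continuous time is at most $Cm^{-1/4}$. Now take $m$ large.
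\fproof

\section{An existence theorem}

It is convenient to let players share part of their information. In the next result $(E,\lambda)$ is any finite product of Polish probability spaces $(E_j,\lambda_j)$. The controls of player $i$ may depend on the coordinates $y_j$ with $j$ in a given index set $O_i$.

\begin{prop}\label{pure}
Suppose that each $O_i$ contains an index $j(i)$ which belongs to no other $O_{i'}$ and for which $\lambda_{j(i)}$ has no atoms. Let the payoffs be $\E_QR_i^u$, where the families $R_i^u$ are approximable, and uniformly integrable over the admissible profiles. Then $\inf_u\cN(u)=0$.
\end{prop}

\dproof A uniformly small change of the payoffs changes the gap little. By Lemma \ref{trig} we may therefore assume that $R_i^u=G_i(c(y),S^u)$ with trigonometric polynomials $G_i(c,\cdot)$. We may use the same $c$ and $S$ for all players, and split the sets $\Gamma$ so that they are disjoint. We may also assume that the $\bA_i$ are finite. Indeed, by uniform continuity, projecting a deviation onto a fine finite net of $\bA_i$ changes its payoff uniformly little.

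Call $c^i=(c_j)_{j\in O_i}$ the \emph{type} of player $i$. Consider the elementary game in which an action of player $i$ is a map $\mathbf a_i$ from her types to $\bA_i$. Its state has one copy $S^c$ of $S$ for each value $c$ of the cell map, driven by $(\mathbf a_i(c^i))_i$. Its rewards are $\sum_c\lambda(c(y)=c)\,G_i(c,S^c)$. Let $(\mathbf u_i^l)$ be an $m$-mixture with gap at most $\eps$, as in Theorem \ref{mixed}.

Divide each level set of $c_{j(i)}$ into $m$ parts of equal measure, and let $l_i(y_{j(i)})$ be the number of the part. Under $\lambda$ the variables $l_1,\dots,l_n,c$ are independent and each $l_i$ is uniform. Hence the pure controls
\[
u_i(t,y)=\mathbf u_i^{\,l_i(y_{j(i)})}(t)\big(c^i(y)\big)
\]
have the same payoffs as the mixture.

Let $v$ be a deviation of player $i$. For each type $\tau$ of positive measure, draw $y^\tau$ from the conditional law of $(y_j)_{j\in O_i}$ given $c^i=\tau$. Put $\mathbf v(t)(\tau)=v(t,y^\tau)$, with an arbitrary action for the other types. For each outcome of the draws, $\mathbf v$ is a control of the elementary game. The conditional law of $(y_j)_{j\in O_i}$ given $c$ and $(l_{i'})_{i'\ne i}$ depends only on $c^i$. So the payoff of $v$ against $u_{-i}$ is the average payoff of $\mathbf v$ against the mixture. Therefore $\cN(u)\le\eps$.
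\fproof

\begin{theorem}[Existence of approximate Nash equilibria]\label{exist}
Assume (H1)--(H3). Suppose that each player $i$ satisfies at least one of the following conditions:
\begin{itemize}
\item[(A)] The signal $Y_i$ has no atoms.
\item[(C)] The set $\bA_i$ is a compact convex subset of a Euclidean space, and $J_i(\cdot,u_{-i})$ is concave on $\cA_i$ for every $u_{-i}$.
\end{itemize}
Then for every $\eps>0$ there is $u\in\prod_i\cA_i$ with $\cN(u)\le\eps$.
\end{theorem}

\dproof For the players who satisfy (A), take $\lambda_i$ without atoms. Give every other player $i$ an additional private signal $z_i$, uniform on $[0,1]$ and independent of everything else. The data do not depend on $z$. For fixed $z$, a profile of the extended game is a profile of the original one, so (H3) persists. By Lemmas \ref{approx} and \ref{trig}, the extended functionals $J_j$ have a common modulus of continuity $\varpi$.

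Fix $\delta\in(0,1)$. For each player who received an additional signal, replace $J_i(u)$ by $J_i(u)-\delta\|u_i\|^2$, with the norm of $L^2(dt\otimes Q)$. The penalty is the expectation of a statistic. Proposition \ref{pure} gives a profile $u$ of this game with gap at most $\delta^2$.

Let $\bar u_i\in\cA_i$ be the mean of $u_i$ over $z_i$ for these players, and put $\bar u_i=u_i$ for the others. For fixed $z_{-i}$ the functional $J_i(\cdot,u_{-i})$ is continuous and concave. Jensen's inequality therefore gives $J_i(\bar u_i,u_{-i})\ge J_i(u)$. The deviation to $\bar u_i$ also lowers the penalty by $\delta\|u_i-\bar u_i\|^2$. Hence $\|u_i-\bar u_i\|^2\le\delta$. For every player $j$ and every $v\in\cA_j$ it follows that
\[
J_j(v,\bar u_{-j})-J_j(\bar u)\le\delta^2+C\delta+2\varpi(\sqrt{n\delta}).
\]
Let $\delta\to0$.
\fproof

Condition (C) allows for players without inside information, as in \cite[Section 4.1]{DrO2}.

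\section{A maximum principle with approximate solutions}

In this section we add a smoothness assumption, which together with (H2) implies (H3).
\begin{itemize}
\item[(S)] The $\bA_i$ are compact convex subsets of Euclidean spaces, and $\Phi_T\in L^2(Q)$. The data are $C^2$ in $(x,a)$. The first and second derivatives of $b,\sigma,f_i,g_i$ are uniformly bounded. Those of $\gamma$, and $\gamma$ itself at $x=0$, are bounded by a fixed function of $\zeta$ in $L^2(\nu)\cap L^4(\nu)$.
\end{itemize}
Up to a normalization by the density of $\lambda$, the \emph{Hamiltonians} are those of \cite{DrO2}:
\[
H_i(t,x,y,a,p,q,r)=\Phi_t(y)f_i+b\cdot p+\mathrm{tr}(\sigma^\top q)+\int_\R\gamma(\zeta)\cdot r(\zeta)\,\nu(d\zeta),
\]
with the coefficients taken at $(t,x,a,y)$. Given a profile $u$, the \emph{adjoint processes} solve
\begin{equation}\label{bsde}
dp_i=-\nabla_xH_i\,dt+q_i\,dB(t)+\int_\R r_i\,\tilde N(dt,d\zeta),\qquad p_i(T)=\Phi_T\nabla g_i(x^u(T),y),
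\end{equation}
where $H_i$ is evaluated along $(x^u,u,p_i,q_i,r_i)$. This BSDE has a Lipschitz driver and square integrable data, so it has a unique square integrable solution \cite[Lemma 2.4]{TL}. Taking predictable versions, put
\[
F_i(t,y_i)=\int\nabla_{a_i}H_i\ \lambda_{-i}(dy_{-i}),\qquad
\cD_i(u)=\E_Q\int_0^T\max_{a\in\bA_i}F_i(t,y_i)\cdot(a-u_i(t,y_i))\,dt .
\]
For interior controls, $\cD_i(u)=0$ means that $F_i=0$ almost everywhere, which is the condition of \cite[Theorem 5.1]{DrO2}. If the averaged Hamiltonian $\int H_i\,d\lambda_{-i}$ is concave in $a_i$, then $\cD_i(u)=0$ means that $u_i$ maximizes it, as in conditions 3 and 4 of \cite[Theorem 4.2]{DrO2}. In that case $\cD_i(u)$ also bounds the integrated shortfall from the maximum.

\begin{theorem}[Maximum principle and its approximate solvability]\label{MP}
Assume (H1), (H2) and (S).
\begin{enumerate}
\item There is a constant $C$ such that $\cD_i(u)\le C\sqrt{\cN_i(u)}$ for all $u$ and $i$.
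\item Let $\mathcal O$ be a convex set which contains all states, and fix $u$. Suppose that, almost everywhere, $g_i$ is concave on $\mathcal O$ and $(x,a_i)\mapsto H_i(t,x,y,(a_i,u_{-i}),p_i,q_i,r_i)$ is concave on $\mathcal O\times\bA_i$. Then $\cN_i(u)\le\cD_i(u)$.
\item For every $\eps>0$ there is $u\in\prod_i\cA_i$ with $\sum_i\cD_i(u)\le\eps$.
\item If each player satisfies (A) or (C), this $u$ can be chosen to be an $\eps$-Nash equilibrium as well.
\end{enumerate}
\end{theorem}

\dproof Let $v\in\cA_i$ and $0\le\theta\le1$. Let $x^\theta$ be the state under $(u_i+\theta(v-u_i),u_{-i})$. Let $\chi$ solve \eqref{sde} linearized along $(x^u,u)$ in the direction $v-u_i$, with $\chi(0)=0$. The fourth moment inequality for stochastic integrals and Gronwall's lemma give $\E_Q\sup_t|x^\theta-x^u|^4\le C\theta^4$. The Taylor remainders of the coefficients are bounded by $C(|x^\theta-x^u|^2+\theta^2)$. So a second use of Gronwall's lemma gives $\E_Q\sup_t|x^\theta-x^u-\theta\chi|^2\le C\theta^4$. As $\Phi_T\in L^2(Q)$, the change of $J_i$ is
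\[
\theta\,\E_Q\Big[\int_0^T\Phi_t\big(\nabla_xf_i\cdot\chi+\nabla_{a_i}f_i\cdot(v-u_i)\big)dt+p_i(T)\cdot\chi(T)\Big]+O(\theta^2).
\]
By It\^o's product rule and \eqref{bsde}, the expectation equals $\E_Q\int_0^T\nabla_{a_i}H_i\cdot(v-u_i)dt$. Since $v-u_i$ does not depend on $y_{-i}$, we get, uniformly in $u$ and $v$,
\begin{equation}\label{exp}
\Big|J_i(u_i+\theta(v-u_i),u_{-i})-J_i(u)-\theta\,\E_Q\int_0^TF_i\cdot(v-u_i)\,dt\Big|\le C\theta^2 .
\end{equation}
By measurable selection, $\cD_i(u)$ is the maximum over $v\in\cA_i$ of the expectation in \eqref{exp}.

\medskip\noindent 1. By \eqref{exp}, $\theta\cD_i(u)\le\cN_i(u)+C\theta^2$ for all $\theta\in[0,1]$. Since $\cN_i$ is bounded, optimizing over $\theta$ proves the claim.

\medskip\noindent 2. Let $x^v$ be the state under $(v,u_{-i})$. The concavity of $g_i$ and the product rule for $p_i\cdot(x^v-x^u)$ give
\[
J_i(v,u_{-i})-J_i(u)\le\E_Q\int_0^T\big[H_i(x^v,v)-H_i(x^u,u_i)-\nabla_xH_i(x^u,u_i)\cdot(x^v-x^u)\big]dt,
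\]
where the omitted arguments are those along $u$. By the concavity of $H_i$, this is at most $\E_Q\int_0^T\nabla_{a_i}H_i\cdot(v-u_i)dt\le\cD_i(u)$.

\medskip\noindent 3. Fix $L\ge1$ and add independent uniform signals $z_i,z_i'$. Player $i$ now observes $(y_i,z_i)$. She gets a companion, who observes $(y_i,z_i')$ and chooses a control $u_i'$ with values in $\bA_i$. Their payoffs are, respectively,
\[
J_i(u)-L\|u_i-u_i'\|^2\qquad\text{and}\qquad-L\|u_i-u_i'\|^2 .
\]
By Proposition \ref{pure}, this game with $2n$ players has a profile $(u,u')$ with gap at most $L^{-3}$. If $w$ is a control of player $i$ and $\bar w\in\cA_i$ is its mean over $z_i$, then
\begin{equation}\label{pyth}
\|w-u_i'\|^2=\|w-\bar w\|^2+\|\bar w-u_i'\|^2 .
\end{equation}
Both the companion and the player may deviate to $\bar u_i$, and $J_i$ is bounded. Hence
\[
\|\bar u_i-u_i'\|\le L^{-2},\qquad\|u_i-\bar u_i\|^2\le C/L .
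\]
For $v\in\cA_i$ put $\phi(\theta)=J_i(u_i+\theta(v-u_i),u_{-i})-J_i(u)$. By \eqref{pyth}, the deviation with $\theta=L^{-2}$ raises the penalty by at most $CL^{-3}$. So $\phi(L^{-2})\le CL^{-3}$. Averaging \eqref{exp} over $z$ gives $|\phi(\theta)-\theta\phi'(0)|\le C\theta^2$. Therefore $\phi'(0)\le C/L$, and $\phi(\theta)\le C\theta/L+C\theta^2$ on $[0,1]$.

Replacing $u$ by $\bar u$ changes $\phi(\theta)$ by at most $2\varpi(CL^{-1/2})$. Here $\varpi$ is the modulus of continuity of the extended functional $J_i$, which does not depend on $L$. Applying \eqref{exp} at $\bar u$ and maximizing over $v$, we find
\[
\cD_i(\bar u)\le C/L+C\theta+2\theta^{-1}\varpi(CL^{-1/2}).
\]
Choose first $\theta$ small and then $L$ large.

\medskip\noindent 4. Combine Theorem \ref{exist} with part 1.
\fproof

\begin{remark}
\rm In part 2 we impose concavity before averaging over $y_{-i}$. The condition printed in \cite[Theorem 4.2]{DrO2} imposes it after averaging, with the same $x$ for all $y_2$, and this is not sufficient. To see this, let $T=1$ and let $Y_1,Y_2$ be independent standard normal variables, independent of $\cF_T$. Take $\bA_1=[-1,1]$, $b=a_1\,\mathrm{sgn}\,y_2$, $f_1=\sin^3(x)\,\mathrm{sgn}\,y_2$, and all other data zero. At $u_1=0$ the adjoint processes and the averaged Hamiltonians vanish identically, and $J_1=0$. But $u_1=1$ gives $J_1=\int_0^1\sin^3t\,dt>0$.
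\end{remark}

\subsection{Exact solutions need not exist}

\begin{prop}\label{noexact}
There is a two-player game satisfying (H1), (H2), (S), (A), and the concavity conditions of Theorem \ref{MP}(2) at every profile, in which $\cN(u)>0$ and $\cD_1(u)+\cD_2(u)>0$ for all $u$.
\end{prop}

\dproof Let $T=2$, $Y_1=B^1(3)-B^1(2)$ and $Y_2=B^1(4)-B^1(3)$, with $\lambda$ the law of $Y$, so that $\Phi_T=1$. Let $\bA_1$ be the closed unit disc of $\mathbb C$ and $\bA_2=[0,1]$. The state $(z,s)$ starts at $0$ and satisfies
\[
dz=1_{\{t>1\}}u_1\,dt,\qquad ds=1_{\{t\le1\}}u_2\,dt .
\]
It stays in $\mathcal O=\bA_1\times[0,1]$. Put $w(s)=e^{-1/s}$ and $F=w(s)(a_1-e^{\mathrm it/s})$ for $s>0$, and extend both smoothly by $0$. Put $\psi=(|z|^2+1-|a_1|^2)/8$. Let $g_i=0$ and
\[
f_1=-1_{\{t>1\}}\big(|F|^2+Ls^2\big),\qquad f_2=-1_{\{t>1\}}\big((s-\psi)^2+L|z|^2\big),
\]
with a smooth cutoff outside a neighbourhood of $\mathcal O$.

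On $\mathcal O$ we have $|F|\le2w$. So the second derivative of $|F|^2$ in a direction $(\dot s,\dot a_1)$ is at least $w^2|\dot a_1|^2-Cw|\dot a_1||\dot s|-C\dot s^2\ge-C'\dot s^2$. That of $(s-\psi)^2$ in a direction $(\dot z,\dot s)$ is at least $-|\dot z|^2$. The drift is linear in $a$ and does not depend on the state. Hence the Hamiltonians have the required concavity when $L$ is large. Neither player can influence the term with $L$ in her own payoff.

Suppose that $u$ is a Nash equilibrium. Put $S=\int_0^1u_2\,dt$ and $\Psi=\int_1^2\psi\,dt$. Player 2 minimizes $\E[S^2-2S\Psi]$, and $\Psi$ depends neither on $u_2$ nor on $y_2$. Averaging $u_2$ over $y_2$ would be a strict improvement unless $S$ does not depend on $y_2$. So $S$ is $\cF_1$-measurable, and player 1 can make $F$ vanish. She therefore uses $u_1(t)=e^{\mathrm it/S}$ for almost all $t>1$ on $\{S>0\}$. There $|z|\le2S$ and $\Psi\le S/2$.

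Comparing $u_2$ with $(1-\theta)u_2$ for small $\theta$ gives $\E S^2\le\E[S\Psi]\le\frac12\E S^2$. Hence $S=0$. Comparing $u_2$ with small constants now gives $\E\Psi=0$. This forces both $z\equiv0$ and $|u_1|=1$ on $(1,2]$, a contradiction. Thus $\cN(u)>0$ for all $u$, and Theorem \ref{MP}(2) gives the second claim.
\fproof

\section{The zero-sum game case}

In \cite[Theorem 6.2]{DrO2} a saddle point is obtained from an affine terminal reward, concave--convex Hamiltonians and a given solution of the Hamiltonian conditions. Under our standing assumptions, the existence of the value needs none of these.

\begin{theorem}[Value of the zero-sum insider game]\label{value}
Let $n=2$ and $J_1=-J_2=J$. Under the assumptions of Theorem \ref{exist},
\[
\sup_{u_1\in\cA_1}\inf_{u_2\in\cA_2}J(u_1,u_2)=\inf_{u_2\in\cA_2}\sup_{u_1\in\cA_1}J(u_1,u_2).
\]
\end{theorem}

\dproof Here $\cN(u)=\sup_vJ(v,u_2)-\inf_wJ(u_1,w)$. So $\inf_u\cN(u)$ is the right hand side minus the left hand side, and it is $0$ by Theorem \ref{exist}.
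\fproof

Zero-sum games also show that (A) is the exact condition on the signals.

\begin{theorem}[Characterization of the signals]\label{iff}
Assume (H1). Then the following are equivalent:
\begin{enumerate}
\item No $Y_i$ has an atom.
\item Every game with these signals which satisfies (H2) and (H3) has an $\eps$-Nash equilibrium for every $\eps>0$.
\end{enumerate}
\end{theorem}

\dproof Theorem \ref{exist} shows that 1 implies 2. Conversely, suppose that $\mathbf P(Y_1=y^*)>0$. Take $\bA_1=\bA_2=\{-1,1\}$, $f_1=-f_2=1_{\{y_1=y^*\}}a_1a_2$, and all other data zero. Against any $u_2$, one of the constant controls $\pm1$ gives $J_1\ge0$. Against any $u_1$, the control $u_2(t)=-u_1(t,y^*)$ gives $J_1=-T\,\mathbf P(Y_1=y^*)$. Hence $\cN(u)\ge T\,\mathbf P(Y_1=y^*)$ for all $u$.
\fproof

\begin{remark}
\rm The joint density in (H1) cannot be replaced by a density for each signal. If $Y_1=Y_2=B^1(T+1)$, $\bA_i=\{-1,1\}$ and $f_1=-f_2=a_1a_2$, then each player can copy the other's control. The lower and upper values are $-T$ and $T$.
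\end{remark}

\section{Applications}

We return to the insider portfolio problem under model uncertainty of \cite[Section 7.2]{DrO2}, now with constraints. Let $d=1$. An investor knows $Y_1=B(T_0)$, where $T_0>T$, and holds a fraction $\pi(t)\in\Pi$ of her wealth in the risky asset. The compact set $\Pi\subset\R$ is arbitrary and may be finite. The environment chooses a drift perturbation $\mu(t)$ in a compact interval and a volatility $\beta(t)$ in a compact set $\mathbf B$. With a bounded predictable coefficient $\alpha(t,y)$, the logarithm of the wealth satisfies
\[
dx=\big[\pi(\alpha(t,y)+\mu)-\tfrac12\pi^2\beta^2\big]dt+\pi\beta\,dB(t).
\]
The investor maximizes and the environment minimizes
\[
J=\E\Big[\int_0^T\tfrac12\mu^2(t)\,dt+U(x(T,Y))\Big].
\]

\begin{coro}[Constrained insider portfolio under model uncertainty]
In each of the following cases the game has a value, and has $\eps$-saddle points in pure controls for all $\eps>0$.
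\begin{enumerate}
\item The environment knows $Y_2=B(T_1)$ with $T<T_1<T_0$, and $U$ is any continuous function of at most linear growth.
\item The environment has no inside information, $\mathbf B$ is a single point, and $U(x)=x$.
\end{enumerate}
\end{coro}

\dproof In case 1, given $\cF_T$, the pair $Y$ is Gaussian with a deterministic invertible covariance. Its conditional density is therefore bounded. With standard Cauchy laws $\lambda_i$, (H1) holds and
\[
\E_Q\Phi_T^2=\E\,\Phi_T(Y)\le C\,\E\big[(1+Y_1^2)(1+Y_2^2)\big]<\infty .
\]
So (H3) holds, and both players satisfy (A). In case 2 the same argument applies to $Y_1$ alone. The investor satisfies (A). The state is affine in $\mu$, so $-J$ is concave in $\mu$ and the environment satisfies (C). In both cases Theorems \ref{exist} and \ref{value} apply.
\fproof

\end{document}
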